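# Multi-Objective Multi-Armed Bandits under a Pull Budget: Constant-Factor Coverage in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a multi-objective multi-armed bandit (MO-MAB), coverage-regret measures how well the arms pulled in each round represent the whole Pareto front. The algorithm introduced with this metric has regret of order $T^{2/3}$, and it either solves an NP-hard covering problem or pulls logarithmically more arms. We study coverage under a budget of $k$ pulls per round. Let $v_k$ be the least regret per round attainable with this budget when the means are known. For $n$ arms and any number of objectives, we give a polynomial-time algorithm that never exceeds the budget and has regret $O(Tv_k)+\tilde O(\sqrt{nT})$. With $m\ge k$ pulls, the factor in front of $Tv_k$ is $1+O(e^{-m/k})$, and this dependence is optimal unless NP = RP. The main tool is a coupling theorem: if the column maxima of a stochastic matrix sum to at most $k$, then the chains started from all states can be gathered on $k$ states after $O(1)$ expected steps each.

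## 1 Introduction

When a bandit problem has several conflicting objectives, no single arm suits every decision-maker. Davoodi and Maghsudi [1] therefore let the learner pull a set of arms in each round. Their *coverage-regret* asks that every Pareto-optimal (PO) arm be matched, in all objectives at once, by some sequence of pulled arms. They also identified the *efficient Pareto-optimal* (EPO) arms, which cannot be replaced by alternating among the others.

Coverage is trivial if every arm is pulled, so the central question is how well a few pulls can do. The algorithm of [1] first pulls all arms and then commits to a covering set. Its regret is $\tilde O(n^{1/3}T^{2/3})$, and it needs either exponential time or a cover that may be larger by a factor $\log n$. The authors name the rate and the running time as its limitations.

We fix the number of pulls per round and compare the learner with the best possible use of those pulls on the given instance. Our contributions are as follows.

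- We give a polynomial-time algorithm that pulls at most $k$ arms per round and, with $D$ objectives, has coverage-regret
$$R_T\le C\,Tv_k+C\sqrt{nT\log(2nDT)}$$
for an absolute constant $C$ (Theorem 2). Every algorithm with this budget has $R_T\ge Tv_k$ on every instance. If $k$ is at least the number of EPO arms, then $v_k=0$.
- We prove the coupling theorem behind the algorithm (Theorem 1). It also gives a constant-factor approximation for the lottery version of asymmetric $k$-center, whose deterministic version is $\log^* n$-hard to approximate.
- We show that $m$ pulls reduce the factor to $1+O(e^{-m/k})$ (Theorem 3). We prove matching lower bounds for this factor and, when $m=k$, for the $\sqrt{nT}$ term (Theorems 4 and 5).

## 2 Related Work

Drugan and Nowé [2] introduced Pareto regret for MO-MAB. Xu and Klabjan [3] showed that optimizing one objective already makes it small, which motivated the set-based metric of [1]. Gutowski et al. [4] studied slates of $k$ arms under an approximation regret for hypervolume. Xue et al. [5] studied how to identify a few arms so that each objective is served well by one of them. Coverage-regret requires this for every weighting of the objectives (Lemma 1).

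For known objective values, Vassilvitskii and Yannakakis [6] observed that choosing the best $k$ representatives is an asymmetric $k$-center problem. Diakonikolas and Yannakakis [7] obtained a constant factor for three objectives. For general asymmetric $k$-center, Panigrahy and Vishwanathan [8] achieved $O(\log^*n)$, and Chuzhoy et al. [9] proved this order optimal unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{\log\log n})$. Harris et al. [10] studied lotteries over sets of centers in symmetric metrics, with constant-factor algorithms and hardness results. Without symmetry, the rounding of Lin and Vitter [11] opens logarithmically many times more centers.

Several ingredients below come from earlier work. Sharing random points among distributions is the correlated sampling of Kleinberg and Tardos [12]. Our first rounding stage combines the repeated covering of centers in [8] with the backward ordering of Propp and Wilson [13]. The exploration rule adapts Policy Elimination of Dudík et al. [14].

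To our knowledge, no earlier polynomial-time method comes within a constant factor of the optimal coverage at the same budget, even when the means are known.

## 3 Analysis of Fixed Covering Sets Used in the Literature

Committing to one set of arms has two drawbacks.

First, every fixed set may be poor. Take $k+1$ arms whose means are the unit vectors of $\mathbb R^{k+1}$. A fixed set of $k$ arms loses $1$ per round in some objective. Omitting a uniformly random arm in each round loses only $1/(k+1)$.

Second, a good fixed set is hard to find. Let $\operatorname{dist}(b,a)\in[0,1]$ be a directed distance satisfying the triangle inequality. Create one arm and one objective for each point, with
$$\mu_d(b)=1-\operatorname{dist}(b,d).\tag{1}$$
Then $\mu_d(a)-\mu_d(b)\le\operatorname{dist}(b,a)$, with equality at $d=a$. A fixed set $B$ therefore loses $\max_a\operatorname{dist}(B,a)$ per round. This is the asymmetric $k$-center objective, so the hardness result of [9] applies.

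The metric of [1] allows the set to change between rounds. We use this freedom to remove both drawbacks.

## 4 Multi-Objective Multi-Armed Bandits with a Budget

### 4.1 Arms and Efficient Pareto-Optimal Arms

There are $n$ arms, forming a set $\mathcal A$. Pulls of arm $a$ return independent, identically distributed vectors in $[0,1]^D$ with unknown mean $\mu(a)$. An algorithm with *budget* $k\le n$ pulls a nonempty set $A^t$ of at most $k$ arms in round $t$ and observes their rewards.

Count arms with equal means once. An arm is EPO if no convex combination of the other means is at least as large in every objective. Let $\mathcal W$ be the probability simplex in $\mathbb R^D$. For every $w\in\mathcal W$, some EPO arm maximizes $w\cdot\mu(a)$.

### 4.2 Definition of Regret and Benchmark

A *selector* chooses $a^t\in A^t$ in each round. It may be randomized and may depend on the instance, but it does not see the current rewards. The coverage-regret is
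$$R_T=\max_{a^*\in\mathcal A}\ \min_{\text{selectors}}\ \max_{d\in[D]}\ \mathbb E\sum_{t=1}^T\big(\mu_d(a^*)-\mu_d(a^t)\big).$$
For a set $A$ and $w\in\mathcal W$, define
$$g(A,w)=\max_{a\in\mathcal A}w\cdot\mu(a)-\max_{b\in A}w\cdot\mu(b)\in[0,1].$$

**Lemma 1.** $R_T=\max_{w\in\mathcal W}\mathbb E\sum_t g(A^t,w)$. *The value is unchanged if $a^*$ ranges only over PO arms or only over EPO arms.*

*Proof.* The vectors $\mathbb E\sum_t\mu(a^t)$ attainable by selectors form the polytope $Q=\sum_t\sum_A\Pr[A^t=A]\operatorname{conv}\mu(A)$. By the minimax theorem,
$$\min_{z\in Q}\max_{w\in\mathcal W} w\cdot(T\mu(a^*)-z)=\max_{w\in\mathcal W}\Big(T\,w\cdot\mu(a^*)-\mathbb E\sum_t\max_{b\in A^t}w\cdot\mu(b)\Big).$$
Now maximize over $a^*$, recalling that each $w$ has an EPO maximizer. ∎

Our benchmark is
$$v_k=\min\ \max_{w\in\mathcal W}\mathbb E\,g(A,w),$$
where the minimum is over distributions of a set $A$ with $|A|\le k$.

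**Regret interpretation.** Applying this definition to the set pulled in a uniformly random round shows that every algorithm with budget $k$ has $R_T\ge Tv_k$. Equality is attainable with known means and unlimited computation. In [1], large sets are discouraged by a second criterion, the cumulative adjustment-regret. Here the budget plays that role, and we make no claim about the second criterion.

### 4.3 A Linear Relaxation

Let $\mathcal K$ be the polytope of pairs $(x,Y)$ in which $Y$ is an $n\times n$ stochastic matrix and
$$Y_{ab}\le x_b\le1\quad\text{for all }a,b,\qquad\sum_bx_b=k.$$
For $f:\mathcal A\to\mathbb R$, write $(Yf)(a)=\sum_bY_{ab}f(b)$. Inequalities between such functions hold at every arm. Define
$$\epsilon^*=\min\{\epsilon\ge0:\ (x,Y)\in\mathcal K,\ \ \mu_d-Y\mu_d\le\epsilon\ \text{ for all }d\},\tag{2}$$
and fix an optimal pair $(x^*,Y^*)$.

**Lemma 2.** $\epsilon^*\le v_k$.

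*Proof.* Take an optimal random set $A$, padded to size exactly $k$, and put $x_b=\Pr[b\in A]$. By Lemma 1 with $T=1$, each arm $a$ has a selector that loses at most $v_k$ in every objective. Let $Y_{ab}$ be the probability that it chooses $b$. ∎

## 5 A Coupling Algorithm for Choosing the Arms

Fix $(x,Y)\in\mathcal K$. We place one particle on every arm and move the particles according to $Y$. If $Y$ is feasible in (2), each step costs a particle at most $\epsilon$ in expectation in every objective. The task is to gather all particles on $k$ arms with $O(1)$ expected steps each.

Let
$$\Omega=\{(b,u):b\in\mathcal A,\ 0\le u<x_b\},\qquad F_a=\{(b,u)\in\Omega:u<Y_{ab}\}.$$
Under Lebesgue measure, $|\Omega|=k$ and $|F_a|=1$. Moving to the point $(b,u)$ means moving to arm $b$. A *step* from $a$ is a move to a uniform point of $F_a$, so it follows row $a$ of $Y$.

The pseudometric $\rho(a,c)=|F_a\setminus F_c|\le1$ is the total variation distance between two rows. Define
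$$\Phi=\min_{Z\subseteq\mathcal A,\ 1\le|Z|\le k}\ \sum_bx_b\,\rho(b,Z).$$
This is a metric $k$-median problem with demands $x_b$. The $6\frac23$-approximation of Charikar et al. [15] finds a set $Z$ of cost at most $7\Phi$ in polynomial time.

For a tuple $P=(p_1,\dots,p_k)$ of arms, with repetitions allowed, let $S_P(\omega)=\#\{i:\omega\in F_{p_i}\}$. Since $\int S_P=k=|\Omega|$, the *overlap* of $P$ has two expressions:
$$\Delta(P)=\int_\Omega(S_P-1)_+=\big|\{S_P=0\}\big|.\tag{3}$$

We use three kinds of moves.

- **Using a batch.** A batch is a list of $k$ independent uniform points of $\Omega$. A particle at $a$ moves to the first of them in $F_a$, and stays if there is none. It moves with probability $q=1-(1-1/k)^k\ge1/2$. Given that it moves, it makes a step.
- **Independent step.** The entries of a tuple each make one step, independently.
- **Paired step.** At each $\omega$, list the indices $i$ with $\omega\in F_{p_i}$ in increasing order. Pair the first with the second, the third with the fourth, and so on. Let $G_{\{i,j\}}$ be the set where $i$ and $j$ are paired, and $G_{\{i\}}$ the set where $i$ is left over. Give each pair or singleton $e$ an exponential clock of rate $|G_e|$ and a uniform point of $G_e$, all independent. Entry $i$ moves to the point of the earliest clock among those with $i\in e$.

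The sets $G_e$ with $i\in e$ partition $F_{p_i}$, so every entry makes a step in a paired step. A pair is *matched* if its clock is earliest for both members. Let $M$ be the number of matched pairs. These pairs are disjoint, so the entries land on at most $k-M$ arms.

To *glue* is to join all particles on the same arm into a group, which moves as one from then on.

> **Algorithm 1: Gather$(x,Y)$**
>
> 1. Draw independent batches $B_1,B_1',B_2,B_2',\dots$. Let $J_a$ be the least $j$ for which $B_j$ meets $F_a$. The particle of $a$ uses $B_{J_a}$ and then $B'_{J_a-1},\dots,B'_1$, in this order. Glue at the end.
> 2. For each $c\in Z$, draw a uniform $\omega_c\in F_c$. A group at $b$, with nearest center $c\in Z$, moves to $\omega_c$ if $\omega_c\in F_b$. Otherwise it moves to a uniform point of $F_b\setminus F_c$. Glue.
> 3. While there are more than $k$ groups, choose any $k$ of them. With probability $1/2$, give them an independent step. In either case, then give them a paired step and glue.
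> 4. Add empty groups on arbitrary arms to obtain a tuple $P$ of exactly $k$ groups, and make a paired step. Let $\phi(a)$ be the final position of the particle of $a$. Return the set $A$ consisting of the groups' final arms and the arms of $M$ independent uniform points of $\{S_P=0\}$.

If $\Delta(P)=0$ in Stage 4, then $M=0$. In all cases $|A|\le k$ and $\phi(a)\in A$.

**Complexity.** Stage 1 needs $O(\log 2n)$ batches in expectation. All the sets involved are unions of polynomially many intervals, and only the order of the clocks matters. We show below that Stage 3 has $O(1)$ expected iterations. The expected running time is therefore polynomial.

The analysis plays two effects of $\Phi$ against each other. Stage 2 leaves only $O(\Phi)$ surplus groups. The next two lemmas show that each iteration of Stage 3 removes $\Omega(\Phi)$ groups.

**Lemma 3.** *Let $P$ be a fixed or random tuple with $\bar\Delta=\mathbb E\Delta(P)$ and $\operatorname{Var}\Delta(P)\le2\bar\Delta$. For every real $L\ge1$, a paired step from $P$ satisfies*
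$$\mathbb E\min(M,L)\ge\min(\bar\Delta,L)/104.$$

*Proof.* Assume $\bar\Delta>0$, and first condition on $P$. Put $\nu_e=|G_e|$. The sum of $\nu_e$ over pairs is $\int\lfloor S_P/2\rfloor$, which lies between $\Delta/2$ and $\Delta$. A pair $e$ is matched with probability $\nu_e/(2-\nu_e)\ge\nu_e/2$.

Suppose two disjoint pairs $e,e'$ are both matched, with clocks ringing at times $s<t$. The other clocks at a fixed member of $e'$ have total rate $1-\nu_{e'}$ and must all exceed $t$. The density of this event is thus at most $\nu_e\nu_{e'}\exp(-t)$. Integrating over both orders bounds its probability by $2\nu_e\nu_{e'}$. Hence $\mathbb E[M(M-1)\mid P]\le2\Delta^2$.

Averaging over $P$ gives
$$\mathbb EM\ge\bar\Delta/4,\qquad\mathbb EM^2\le\mathbb EM+2\bar\Delta^2+4\bar\Delta.$$
Since $M^2=\min(M,L)\cdot\max(M,M^2/L)$, the Cauchy–Schwarz inequality yields
$$\frac1{\mathbb E\min(M,L)}\le\frac{\mathbb EM+\mathbb EM^2/L}{(\mathbb EM)^2}\le\frac8{\bar\Delta}+\frac{64}{\bar\Delta}+\frac{32}L.\qquad∎$$

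**Lemma 4.** *Let $P'$ result from an independent step of a fixed tuple $P$. Then*
$$\Phi\le\Delta(P)+4\,\mathbb E\Delta(P')\qquad\text{and}\qquad\operatorname{Var}\Delta(P')\le2\,\mathbb E\Delta(P').$$

*Proof.* Use the entries of $P'$ as centers in the definition of $\Phi$, viewing the cost as an integral over $\Omega$. Send each point of $F_{p_i}$ to $p_i'$. The points lying in no $F_{p_i}$ cost at most $\Delta(P)$ in total, by (3).

Let $p_i''$ be an independent copy of $p_i'$, and let $\pi_i(\omega)=\Pr[\omega\in F_{p_i'}]$. The expected cost of $F_{p_i}$ is $\mathbb E|F_{p_i''}\setminus F_{p_i'}|=\int\pi_i(1-\pi_i)$. Therefore
$$\Phi\le\Delta(P)+\int_\Omega\sum_i\pi_i(1-\pi_i).$$

Fix $\omega$. Then $S=S_{P'}(\omega)$ is a sum of independent Bernoulli variables with means $\pi_i$. Let $S_{-i}$ omit the $i$th of them. Since $\Pr[S=0]=(1-\pi_i)\Pr[S_{-i}=0]$, we have $1-\pi_i\le\Pr[S_{-i}\ge1]+\Pr[S=0]$. Multiplying by $\pi_i$ and summing gives
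$$\sum_i\pi_i(1-\pi_i)\le\mathbb E[S\mathbf 1_{S\ge2}]+\mathbb ES\cdot\Pr[S=0]\le3\,\mathbb E(S-1)_++\Pr[S=0].$$
The last inequality uses $S\mathbf 1_{S\ge2}\le2(S-1)_+$ and $S\le1+(S-1)_+$. By (3), the right side integrates to $4\,\mathbb E\Delta(P')$.

For the variance, $\Delta_i=\int(S_{-i}-1)_+$ does not depend on $p_i'$. The differences $\Delta(P')-\Delta_i=|F_{p_i'}\cap\{S\ge2\}|$ lie in $[0,1]$ and sum to $\int S\mathbf 1_{S\ge2}\le2\Delta(P')$. The Efron–Stein inequality [16] gives
$$\operatorname{Var}\Delta(P')\le\sum_i\mathbb E(\Delta(P')-\Delta_i)^2\le2\,\mathbb E\Delta(P').\qquad∎$$

**Theorem 1.** *Let $C_0=10^5$ and $c_0=1/209$. For every $(x,Y)\in\mathcal K$, Algorithm 1 produces a set $A$ with $|A|\le k$ and a map $\phi:\mathcal A\to A$ with the following properties.*

1. *If $\epsilon\ge0$ and $Yf-Y^2f\le\epsilon$, then $\mathbb Ef(\phi(a))\ge(Yf)(a)-C_0\epsilon$ for every $a$.*
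2. *$\Pr[b\in A]\ge c_0x_b$ for every $b$.*

*Proof.* Put $\psi=Yf$. A step from any arm lowers $\psi$ by at most $\epsilon$ in expectation. We follow the value of $\psi$ at the particle of $a$.

*Stage 1.* Given $J_a$, the first move is a step. The other $J_a-1$ batches are independent of it, and each applies the kernel $(1-q)I+qY$. As $\mathbb EJ_a=1/q$, the expected loss is at most $(1+q(1/q-1))\epsilon\le2\epsilon$.

Suppose a particle ends at $b$, and consider its last move. For some $j$, either $B_j$ or $B'_j$ contains a point with arm $b$, and $B'_{j-1},\dots,B'_1$ all miss $F_b$. Hence
$$\Pr[b\text{ is occupied}]\le2x_b\sum_{j\ge1}(1-q)^{j-1}\le4x_b.$$

*Stage 2.* Since $|F_b\setminus F_c|=|F_c\setminus F_b|$, each group makes a step, and the loss is at most $\epsilon$. A group at $b$ fails to reach its center's point with probability $\rho(b,Z)$. The number $N$ of groups after this stage thus satisfies
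$$\mathbb E(N-k)_+\le\sum_b4x_b\,\rho(b,Z)\le28\Phi.$$

*Stage 3.* If $\Phi=0$, this stage is almost surely skipped. Otherwise put $L=\lceil\Phi\rceil$, and condition on the history before iteration $s$. By Lemma 4, one of $\Delta(P)$ and $\mathbb E\Delta(P')$ is at least $\Phi/5$. The corresponding branch is taken with probability $1/2$, and Lemma 3 applies to it. The number $M_s$ of matched pairs therefore satisfies
$$\mathbb E[\min(M_s,L)\mid\text{history}]\ge\Phi/1040.$$

Let $\tau$ be the number of iterations. Each iteration starts with more than $k$ groups and removes at least $M_s$ of them, so
$$\sum_{s\le\tau}\min(M_s,L)\le(N-k)_++L-1.$$
Taking expectations gives $\mathbb E\tau\cdot\Phi/1040\le29\Phi$, that is, $\mathbb E\tau\le30160$. An iteration has conditional expected loss at most $2\epsilon$. By optional stopping, this stage loses at most $60320\,\epsilon$.

*Stage 4.* After one more step, the expectation of $f$ equals the previous expectation of $\psi$. This proves Property 1.

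For Property 2, condition on the tuple $P$ of Stage 4 and put $y=\max_iY_{p_ib}$. Some group lands on $b$ with probability at least $y$.

The part of $\{S_P=0\}$ with arm $b$ has measure $u=x_b-y$. If $u>0$, put $L=\Delta(P)/u\ge\max(1,\Delta(P))$. By Lemma 3, an added point has arm $b$ with probability
$$\mathbb E\big[1-(1-1/L)^M\big]\ge\frac{\mathbb E\min(M,L)}{2L}\ge\frac u{208}.$$
Finally, $\max(y,u/208)\ge x_b/209$. ∎

If $f-Yf\le\epsilon$, applying $Y$ gives the hypothesis of Property 1. In that case
$$\mathbb Ef(\phi(a))\ge f(a)-(C_0+1)\epsilon.\tag{4}$$

**Corollary 1.** *Given the means, one can sample in expected polynomial time a set $A$ with $|A|\le k$ and $\max_w\mathbb Eg(A,w)\le(C_0+1)v_k$. In particular, for any directed distance, minimizing $\max_a\mathbb E\operatorname{dist}(A,a)$ over lotteries on sets of at most $k$ points has a constant-factor approximation.*

*Proof.* Run Gather$(x^*,Y^*)$, apply (4) to $f=w\cdot\mu$ at its maximizer, and use Lemma 2. For the means (1), the inequality following (1) gives
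$$\max_w\mathbb Eg(A,w)=\max_a\mathbb E\operatorname{dist}(A,a).\qquad∎$$

## 6 A Polynomial-Time Multi-Objective Multi-Armed Bandits Algorithm

With exactly $k$ pulls, exploring one arm may require dropping an essential one. Some means may therefore never be learned accurately. The algorithm learns only the averages over rows of matrices that remain plausible, and Property 2 supplies the samples for this.

Put $\Lambda=\ln(2nDT)$. After $s$ pulls of arm $b$, let $\bar\mu(b)$ be its empirical mean and let $r(b)=\min(1,\sqrt{\Lambda/s})$. For $s=0$, set $\bar\mu(b)=0$ and $r(b)=1$.

> **Algorithm 2: A Budgeted MO-MAB Algorithm**
>
> Set $\mathcal K_0=\mathcal K$. For $\ell=1,2,\dots$, until $T$ rounds have been played:
>
> 1. Set $\delta_\ell=2^{-\ell}$ and $T_\ell=\lceil16n\Lambda/(c_0\delta_\ell^2)\rceil$.
> 2. Find $(x,Y)\in\mathcal K_{\ell-1}$ such that $\sum_b x'_b/(x_b+1/T)\le2n$ for all $(x',Y')\in\mathcal K_{\ell-1}$.
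> 3. For $T_\ell$ rounds, pull a fresh output of Gather$(x,Y)$.
> 4. Compute $\bar\mu$ and the radii $r_\ell$ from all pulls so far. Let $\mathcal K_\ell$ consist of the pairs $(x',Y')\in\mathcal K_{\ell-1}$ with $(\bar\mu_d-r_\ell)-Y'(\bar\mu_d+r_\ell)\le\delta_\ell$ for all $d$.
> 5. If $\mathcal K_\ell$ is empty, pull fresh outputs of Gather$(x,Y)$ in all remaining rounds.

**Complexity.** For Step 2, start anywhere in $\mathcal K_{\ell-1}$ and look for a violating pair $(x',Y')$ by linear programming. If one exists, move a fraction $1/(2n+1)$ of the way towards it. With $z_b=(x_b'+1/T)/(x_b+1/T)$ we have $\sum_bz_b>2n$. The potential $\sum_b\ln(x_b+1/T)$ thus increases by
$$\sum_b\ln\Big(1+\frac{z_b}{2n}\Big)-n\ln\Big(1+\frac1{2n}\Big)\ge\ln2-\frac12.$$
Its range is at most $n\ln(T+1)$, so $O(n\log 2T)$ linear programs suffice. There are $O(\log 2T)$ phases. Each round therefore takes expected time polynomial in $n$, $D$ and $\log T$.

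**Theorem 2.** *Algorithm 2 pulls at most $k$ arms per round. For an absolute constant $C$, on every instance,*
$$R_T\le C\,Tv_k+C\sqrt{nT\ln(2nDT)}.$$

*Proof.* Call the history *clean* if both of the following have held so far.

- Every estimate satisfies $|\bar\mu_d(b)-\mu_d(b)|\le r(b)$.
- In each completed phase, each arm $b$ was pulled at least $c_0x_bT_\ell/2-2\Lambda$ times.

By Hoeffding's inequality and a union bound, the first condition ever fails with probability at most $2nDTe^{-2\Lambda}$. Within a phase, the number $s$ of pulls of $b$ is conditionally binomial with mean at least $c_0x_bT_\ell$, by Property 2. Since $\mathbb Ee^{-s}\le e^{-\mathbb Es/2}$, the second condition ever fails with probability at most $nTe^{-2\Lambda}$. The total is at most $1/T$, so rounds with an unclean history contribute at most $1$ to the regret. Assume below that the history is clean.

*Plausible rows are accurately estimated.* Let $s_b$ be the total number of pulls of $b$ when phase $\ell$ is completed. Since $T_\ell\le T$, we have $s_b+3\Lambda\ge c_0(x_b+1/T)T_\ell/2$. Also $r_\ell(b)^2\le4\Lambda/(s_b+3\Lambda)$. For every $(x',Y')\in\mathcal K_{\ell-1}$ and every $a$, Jensen's inequality and Step 2 give
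$$(Y'r_\ell)(a)^2\le\sum_bx_b'\,r_\ell(b)^2\le\frac{16n\Lambda}{c_0T_\ell}\le\delta_\ell^2.\tag{5}$$

*The optimal rows are accurate enough, even if eliminated.* We claim that
$$Y^*r_\ell\le\max(\delta_\ell,\epsilon^*).\tag{6}$$
If $(x^*,Y^*)\in\mathcal K_{\ell-1}$, this follows from (5). Otherwise the pair was removed in a phase $j<\ell$. On a clean history its left side in Step 4 is at most $\epsilon^*$, so removal implies $\delta_j<\epsilon^*$. Radii never increase, so $Y^*r_\ell\le Y^*r_j\le\delta_j<\epsilon^*$.

*Surviving pairs give good sets.* Let $(x,Y)\in\mathcal K_\ell$ with $\ell\ge1$, and let $A$ be the output of Gather$(x,Y)$. Fix $w\in\mathcal W$ and put $f=w\cdot\mu$. By Step 4 and (5),
$$f-Yf\le\delta_\ell+2r_\ell+2Yr_\ell\le3\delta_\ell+2r_\ell.$$
Applying $Y$ and using (5) again gives $Yf-Y^2f\le5\delta_\ell$. By Property 1, for every arm $b$,
$$\mathbb E\max_Af\ge(Yf)(b)-5C_0\delta_\ell\ge f(b)-2r_\ell(b)-(5C_0+3)\delta_\ell.$$
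Let $a$ maximize $f$, and average this inequality over $b$ with weights $Y^*_{ab}$. Using $(Y^*f)(a)\ge f(a)-\epsilon^*$ and (6), we obtain
$$\mathbb Eg(A,w)\le3\epsilon^*+5(C_0+1)\delta_\ell.\tag{7}$$
This also holds for $\ell=0$, with $\delta_0=1$, because $g\le1$.

*Summation.* Phase $\ell$ uses a pair in $\mathcal K_{\ell-1}$. By (7), each of its rounds costs at most $3\epsilon^*+10(C_0+1)\delta_\ell$. If $\mathcal K_\ell$ is empty, the optimal pair has been removed, so $\delta_\ell<\epsilon^*$. Each later round then costs at most $(10C_0+13)\epsilon^*$. By Lemma 1,
$$R_T\le(10C_0+13)\,T\epsilon^*+10(C_0+1)\sum_{\ell\ge1}2^{-\ell}\min(T,T_\ell)+1.$$
Since $T_\ell=O(n\Lambda4^\ell)$, the sum is $O(\sqrt{nT\Lambda})$. Lemma 2 completes the proof. ∎

In particular, a budget equal to the number of EPO arms gives regret $\tilde O(\sqrt{nT})$, with no spare pull for exploration. When $v_k>0$, extra pulls drive the factor towards $1$.

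**Theorem 3.** *There is an absolute constant $C'$ such that, for all $m\ge k$, an algorithm with budget $m$ and expected polynomial running time achieves*
$$R_T\le(1+C'e^{-m/k})\,Tv_k+C'\sqrt{nT\ln(2nDT)}.$$

*Proof.* For $m<3k$, use Theorem 2. Otherwise put $j=\lfloor m/k\rfloor-2$. In each round, solve (2) with the empirical means to obtain $(x,Y)$. Pull the arms of $j$ independent batches, an independent output of Gather$(x,Y)$, and one more arm in cyclic order. This uses at most $jk+k+1\le m$ pulls.

The cyclic pulls ensure that all radii before round $t$ are at most $\bar r_t=O(\sqrt{n\Lambda/t})$. Fix $w$, put $f=w\cdot\mu$, and let $a$ maximize $f$. When the estimates are within their radii, $f-Yf\le\epsilon^*+4\bar r_t$.

If some batch meets $F_a$, select the first such point, which is a step from $a$. Otherwise, which has probability at most $e^{-j}$, select $\phi(a)$ and apply (4). This gives
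$$\mathbb E[g(A^t,w)\mid\text{history}]\le(1+C_0e^{-j})(\epsilon^*+4\bar r_t).$$
Sum over $t$ and use $e^{-j}\le e^3e^{-m/k}$ and Lemma 2. Failed estimates contribute at most $1$, as before. ∎

## 7 Lower Bounds

We use Feige's hardness theorem [17], in the form recorded by Feige, Lovász and Tetali [18]. For every fixed integer $j\ge1$ and $\eta>0$, it is NP-hard to distinguish between two cases for a set system on a universe $U$:

- **Yes:** some $k$ sets cover $U$.
- **No:** any $jk$ sets miss at least an $e^{-j}-\eta$ fraction of $U$.

The reduction below is the standard one for center problems; compare [10].

**Theorem 4.** *Fix an integer $j\ge1$ and $\gamma\in(0,1)$. Unless NP = RP, no algorithm with budget $jk$ and expected time polynomial in $n,D,T$ satisfies, for all instances and all $k$,*
$$R_T\le(1+e^{-j}-\gamma)\,Tv_k+(nD)^{1/\gamma}T^{1-\gamma}.$$

*Proof.* Take $\eta=\gamma/4$. We may assume that every element lies in some set. Replicate all elements equally until $jk\le\eta|U|$. Form a graph in which the sets are a clique and each element is adjacent to the sets containing it. Use the deterministic rewards (1), with $\operatorname{dist}$ equal to one third of the graph distance.

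For a set $A$ of at most $jk$ nodes, let $\sigma(A)$ be the average graph distance from $A$ to an element.

In the No case, replace each element in $A$ by a set containing it. This shows that at least an $e^{-j}-\eta$ fraction of the elements is at distance at least $2$ from $A$. At most an $\eta$ fraction is at distance $0$. Hence every $A$ has $\sigma(A)\ge1+e^{-j}-2\eta$.

In the Yes case, $v_k\le1/3$. For a sufficiently large polynomial $T$ and a uniformly random round $t$,
$$\mathbb E\sigma(A^t)\le3R_T/T\le1+e^{-j}-3\eta.$$
By Markov's inequality, $\sigma(A^t)<1+e^{-j}-2\eta$ with probability at least $\eta/2$. This event is checkable and impossible in the No case. Truncating the running time and repeating gives an RP algorithm. ∎

**Theorem 5.** *Let $n\ge\max(2k,16)$ and $T\ge nk^2$. For every algorithm with budget $k$, there is an instance with $D=k$ and $v_k=0$ on which $R_T\ge\sqrt{nT}/40$.*

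*Proof.* For $i<k$, let arm $i$ always return the $i$th unit vector. The other $n'=n-k+1\ge n/2$ arms return independent Bernoulli$(1/2)$ rewards in objective $k$, and zero elsewhere. If $R_T\ge T/k$ on this instance, we are done, since $T/k\ge\sqrt{nT}$.

Otherwise each of the first $k-1$ arms is omitted fewer than $T/k$ times in expectation. The Bernoulli arms then receive at most $2T$ expected pulls in total. One of them, $b$, receives at most $2T/n'\le T/4$.

Raise the mean of $b$ by $\theta=\frac1{16}\sqrt{n'/T}$. Both instances have $v_k=0$. The Kullback–Leibler divergence between the laws of the two histories is at most $(2T/n')\cdot4\theta^2=1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

In the new instance, $b$ is thus pulled at most $3T/8$ times in expectation. The regret in objective $k$ is at least $5\theta T/8\ge\sqrt{nT}/40$. ∎

## 8 Conclusion

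For any number of objectives, a polynomial-time learner can cover the Pareto front within a constant factor of the best strategy with the same budget, at an additive cost of $\tilde O(\sqrt{nT})$. With $j$ times the budget, the best polynomial-time factor is $1+\Theta(e^{-j})$, unless NP = RP. The key is to vary the pulled set between rounds, which coverage-regret permits and which avoids the hardness of finding one good set.

The result is theoretical. Our constants are large and unoptimized, while the lower bound on the factor at equal budgets is only $1+1/e$. Closing this gap would be the main step towards a practical method. It also remains to determine which instance-wise guarantees are possible at an exact budget when rewards are adversarial.
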